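# Frontal Normal Operator and the Limits of the Maximum Rule in Quasiconvex Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract** The limiting normal operator of Aussel and Pištěk is quasimonotone and obeys a maximum rule, but it vanishes inside the flat parts of a function. For continuous quasiconvex functions on $\mathbb R^m$ we construct a strictly larger outer semicontinuous operator which keeps both properties and commutes with isometries. For $m\ge3$ it is the largest possible: at points with a nonempty bounded strict sublevel set, it contains every suboperator of the strict normal operator that is quasimonotone, obeys the maximum rule and commutes with isometries. For $m=2$ there is a continuum of such suboperators, no two of which have a common quasimonotone extension.

**Keywords** Quasiconvex function · Normal operator · Quasimonotonicity · Maximum rule

**Mathematics Subject Classification (2020)** 49J52 · 26B25 · 47H05 · 52A20 · 90C26

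## 1 Introduction

First order analysis of quasiconvex functions relies on normal cones to sublevel sets, an approach going back to Borde and Crouzeix [5]. Its main difficulty comes from flat parts above the minimal value. Inside such a part the normal cone to the sublevel set is trivial, while the cone given by the strict sublevel set is in general too large to be quasimonotone.

The adjusted normal operator of Aussel and Hadjisavvas [2] resolves this by means of the projection onto the strict sublevel set. It is quasimonotone and nontrivial outside the set of global minimizers. Motivated by its lack of calculus, Aussel and Pištěk [3] introduced the smaller limiting normal operator and proved a rule for the maximum of finitely many functions. The price is that their operator is again trivial inside flat parts. This raises the question of how much of that loss the maximum rule really requires.

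Related work has followed two lines. Calculus rules for specific quasiconvex subdifferentials and normal cones are given in [8, 12] and, for arbitrary suprema, in [7]. Maximality of a single quasimonotone map is studied in [1, 4, 6], and De Pascale and Pegon [9] recently identified the maximal cyclically quasimonotone maps in finite dimension. Our question is different, since the maximum rule ties together the maps attached to different functions. We know of no earlier upper bound for the operators satisfying it.

We introduce the *frontal normal operator*. It retains the projection direction of [2] exactly when the corresponding supporting half-space is a limit of half-spaces tangent to lower sublevel sets. For continuous quasiconvex functions on $\mathbb R^m$ it is quasimonotone and outer semicontinuous, and it obeys the maximum rule of [3] under the same qualification condition. For functions of class $C^m$ it equals the adjusted normal operator.

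Our main result is a converse for $m\ge3$. Consider any suboperator of the strict normal operator which is quasimonotone, obeys the maximum rule and commutes with isometries. Then it is contained in the frontal normal operator wherever the strict sublevel set is nonempty and bounded. No continuity, locality or convexity of values is assumed. We show that the statement fails in the plane, and that it fails without boundedness.

Two ideas in the proof have precedents in choice theory. Enlarging a set to a symmetric one is Nash's device [11], which Rubinstein and Zhou [14] used to characterize the nearest point of a convex set. The rigidity of choice rules compatible with unions, once the alternatives are not collinear, was observed by Kalai and Megiddo [10]. Those papers treat single-valued choices under other axioms, and their results are not used here.

Notation and known facts are collected in Section 2. Section 3 constructs the frontal normal operator. Section 4 proves the upper bound and deduces a characterization of the limiting normal operator. The planar case is treated in Section 5.

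## 2 Preliminaries

Let $\mathcal Q$ be the class of continuous quasiconvex functions $f:\mathbb R^m\to\mathbb R$ and let $\mathbb S$ be the unit sphere. Cones contain the origin, but need not be convex or closed. The polar cone of a set $C$ is $C^\circ\equiv\{v:\langle v,z\rangle\le0\ \forall z\in C\}$, so $C^{\circ\circ}$ is the closed convex cone generated by $C$. A set-valued map $M$ is *outer semicontinuous* if its graph is closed. It is *quasimonotone* if there are no $v\in M(x)$ and $w\in M(y)$ with
$$\langle v,y-x\rangle>0>\langle w,y-x\rangle .$$

For $f\in\mathcal Q$ we write $[f\le t]$ and $[f<t]$ for the sublevel sets. We put $S_f(x)\equiv[f\le f(x)]$ and $S^<_f(x)\equiv[f<f(x)]$, and denote the closure of the latter by $\bar S_f^<(x)$. The *normal* and *strict normal operators* are
$$N_f(x)\equiv(S_f(x)-x)^\circ,\qquad N_f^<(x)\equiv(S^<_f(x)-x)^\circ .$$
If $S_f^<(x)$ contains the closed ball with centre $y$ and radius $\varepsilon>0$, then
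$$\langle v,x-y\rangle\ge\varepsilon\|v\|\qquad\forall v\in N_f^<(x).\tag{1}$$
In particular, $N_f^<(x)$ is pointed whenever $x\notin\operatorname{argmin}f$.

By [3, Theorem 1], the *limiting normal operator* is given by $N_f^l(x)=N_f(x)$ if $x$ is a local minimizer of $f$, and by $N^l_f(x)=N_f^<(x)$ otherwise. For a finite maximum $g=\max_{i\in I}f_i$ we put $I(x)\equiv\{i:f_i(x)=g(x)\}$.

**Proposition 1** [3, Theorems 2, 3, 6 and 7] *Let $f,f_i\in\mathcal Q$, with $i$ in a finite set $I$.*

- (i) *$N_f^l$ is quasimonotone, and its graph is the closure of the graph of $N_f$.*
- (ii) *For $g=\max_{i\in I}f_i$ one has $N_g^l(x)\subset\sum_{i\in I(x)}N^l_{f_i}(x)$, provided that*
$$v_i\in N^l_{f_i}(x)\ \ (i\in I(x)),\quad \sum_{i\in I(x)}v_i=0\quad\Longrightarrow\quad v_i=0\ \ (i\in I(x)).\tag{2}$$
- (iii) *$N^l_{\theta\circ f}\subset N_f^l$ for every continuous non-decreasing $\theta:\mathbb R\to\mathbb R$.*

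We call $x$ a *flat point* of $f$ if it is a local but not a global minimizer. Then $x$ lies outside the nonempty closed convex set $\bar S_f^<(x)$. With $p$ the projection of $x$ onto this set, we put
$$\rho_f(x)\equiv\|x-p\|,\qquad n_f(x)\equiv(x-p)/\rho_f(x).$$
At a flat point, the *adjusted normal operator* $N^a_f(x)$ is the normal cone at $x$ to the intersection of $S_f(x)$ with $\{z:\operatorname{dist}(z,S_f^<(x))\le\rho_f(x)\}$. These two sets have a common interior point, so [13, Corollary 23.8.1] gives
$$N_f^a(x)=N_f(x)+\mathbb R_+n_f(x).\tag{3}$$
At all other points $N_f^a=N_f^l$. The map $N^a_f$ is contained in $N_f^<$ and is quasimonotone [2, Proposition 3.3].

Finally, a closed half-space is *tangent* to a convex set if it is the only one supporting the set at some boundary point.

**Proposition 2** [13, Theorem 18.8] *A closed convex subset of $\mathbb R^m$ with nonempty interior is the intersection of its tangent half-spaces.*

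## 3 Frontal Approach to Flat Parts

### 3.1 Admissible Operators

By an *operator* we mean a rule $T$ assigning a cone $T_f(x)\subset\mathbb R^m$ to each $f\in\mathcal Q$ and $x\in\mathbb R^m$.

**Definition 1** (Admissible operator) An operator $T$ is *admissible* if the following hold for all functions in $\mathcal Q$:

- (A1) $T_f\subset N_f^<$;
- (A2) $T_f$ is quasimonotone;
- (A3) $T_g(x)\subset\sum_{i\in I(x)}T_{f_i}(x)$ whenever $g=\max_{i\in I}f_i$ with $I$ finite and $x\notin\operatorname{argmin}g$;
- (A4) $T_{f\circ A}(x)=L^\top T_f(Ax)$ whenever $Az=Lz+a$ with $L$ orthogonal.

Condition (A1) expresses that the first order optimality condition is sufficient. Indeed, suppose that $x\in K$ and that a nonzero $v\in N^<_f(x)$ satisfies $\langle v,y-x\rangle\ge0$ for all $y\in K$. Then $x$ minimizes $f$ globally on $K$, by (1).

No qualification condition appears in (A3) because (2) is automatic there: all cones $N^<_{f_i}(x)$ with $i\in I(x)$ lie in the pointed cone $N_g^<(x)$. Hence $N^l$ is admissible.

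Even without (A4), some loss of information cannot be avoided.

**Proposition 3** (No operator is nontrivial everywhere) *Let $m\ge2$ and let $T$ satisfy (A1)–(A3). Then $T_g(x)=\{0\}$ for some piecewise affine $g\in\mathcal Q$ and some $x\notin\operatorname{argmin}g$.*

*Proof* Put $f(z)\equiv\min\{0,\max\{z_1,z_2\}\}$, $\ell(z)\equiv\min\{0,z_2-3z_1+1\}$ and $g\equiv\max\{f,\ell\}$. The inequalities $z_1<0$ and $\ell(z)<0$ imply $z_2<-1$. Therefore also
$$g(z)=\max\big\{\min\{0,z_1\},\ \ell(z),\ \min\{-1,z_2\}\big\}.$$
At $x\equiv2e_1+3e_2$ only the first function is active in each representation of $g$. Hence $T_g(x)\subset T_f(x)\cap\mathbb R_+e_1$. Exchanging the first two coordinates gives a function $g'$ with $T_{g'}(y)\subset T_f(y)\cap\mathbb R_+e_2$ at $y\equiv3e_1+2e_2$. Since $\langle e_1,y-x\rangle>0>\langle e_2,y-x\rangle$, one of $T_g(x)$ and $T_{g'}(y)$ is trivial by (A2). □

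### 3.2 Limits of Tangent Half-Spaces

**Definition 2** (Limiting tangent pairs) For $x\notin\operatorname{argmin}f$, let $\mathcal E_f(x)$ be the set of pairs $(u,s)\in\mathbb S\times\mathbb R$ for which there exist $y_k\in S^<_f(x)$ and $u_k\in\mathbb S$ with
$$f(y_k)\to f(x),\qquad N_f(y_k)=\mathbb R_+u_k,\qquad u_k\to u,\qquad\langle u_k,x-y_k\rangle\to s.$$

Thus $u$ is the outer normal of a limit of tangent half-spaces, and $s$ is the signed distance from $x$ to that limit. Such pairs pass from a maximum to one of its components.

**Lemma 1**

- (i) *If $(u,s)\in\mathcal E_f(x)$, then $s\le\inf\{\langle u,x-z\rangle:z\in\bar S_f^<(x)\}$, with equality when $S_f^<(x)$ is bounded.*
- (ii) *If $g=\max_{i\in I}f_i$ with $I$ finite, $(u,s)\in\mathcal E_g(x)$ and $s\ge0$, then $(u,s)\in\mathcal E_{f_i}(x)$ for some $i\in I(x)$.*

*Proof* (i) A point $z\in S_f^<(x)$ lies in $S_f(y_k)$ for large $k$. Hence $\langle u_k,x-z\rangle\ge\langle u_k,x-y_k\rangle$, and we pass to the limit. In the bounded case $\langle u,x-y_k\rangle\to s$, which gives equality.

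(ii) Let $y_k,u_k$ be as in Definition 2 for $g$. The point $y_k$ is on the boundary of $S_g(y_k)=\bigcap_i[f_i\le g(y_k)]$, hence on the boundary of one of these sets. Along a subsequence the index $i$ is constant. By continuity $f_i(y_k)=g(y_k)$, and so
$$\{0\}\ne N_{f_i}(y_k)\subset N_g(y_k)=\mathbb R_+u_k .$$
Thus $N_{f_i}(y_k)=\mathbb R_+u_k$. As in (i), we have $\langle u,x-z\rangle\ge s\ge0$ for all $z$ in the open set $[f_i<g(x)]$. This set therefore does not contain $x$. Hence $i\in I(x)$ and $(u,s)\in\mathcal E_{f_i}(x)$. □

### 3.3 Frontal Normal Operator

**Definition 3** (Frontal normal operator) A flat point $x$ of $f\in\mathcal Q$ is *frontal* if $(n_f(x),\rho_f(x))\in\mathcal E_f(x)$. We put
$$N_f^{\rm fr}(x)\equiv\begin{cases}N_f^l(x)+\mathbb R_+n_f(x)&\text{if $x$ is frontal,}\\ N^l_f(x)&\text{otherwise.}\end{cases}$$

For instance, let $f(z)=\min\{1,\|z\|_\infty\}$ and $\|x\|_\infty>1$. Then $N^l_f(x)=\{0\}$, while $N^a_f(x)$ is a ray. The point $x$ is frontal exactly when only one of its coordinates exceeds $1$ in absolute value. So both inclusions in (i) below can be strict when $m\ge2$.

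**Theorem 1** (Properties of $N^{\rm fr}$) *The operator $N^{\rm fr}$ is admissible. Moreover, for $f,f_i\in\mathcal Q$:*

- (i) *$N_f^l\subset N_f^{\rm fr}\subset N_f^a$;*
- (ii) *for a finite maximum $g=\max_{i\in I}f_i$, one has $N_g^{\rm fr}(x)\subset\sum_{i\in I(x)}N^{\rm fr}_{f_i}(x)$ whenever (2) holds;*
- (iii) *$N_f^{\rm fr}$ is outer semicontinuous;*
- (iv) *$N^{\rm fr}_{\theta\circ f}=N_f^{\rm fr}$ for every continuous strictly increasing $\theta$;*
- (v) *$N_f^{\rm fr}=N^a_f$ if $f$ is of class $C^m$.*

*Proof* Statement (i) follows from (3), and it implies (A1) and (A2). Property (A4) and statement (iv) are immediate from the definition, and (A3) will follow from (ii).

(ii) The values of $N^{\rm fr}$ are convex cones. In view of Proposition 1, it suffices to treat the vector $n\equiv n_g(x)$ at a frontal point $x$ of $g$. Put $\rho\equiv\rho_g(x)$. By Lemma 1(ii), $(n,\rho)\in\mathcal E_{f_i}(x)$ for some $i\in I(x)$. By Lemma 1(i), the set $\bar S^<_{f_i}(x)$ lies in the half-space $\{z:\langle n,x-z\rangle\ge\rho\}$. It also contains the point $x-\rho n\in\bar S_g^<(x)$, which is therefore the projection of $x$ onto it. So $x$ is frontal for $f_i$ and $n=n_{f_i}(x)$.

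(iii) Let $x_k\to x$ and $v_k\to v$ with $v_k\in N_f^{\rm fr}(x_k)$. Every point of $S_f^<(x)$ lies in $S_f^<(x_k)$ for large $k$, so $v\in N_f^<(x)$. This settles the case where $x$ is not a local minimizer.

Let $x$ be a local minimizer. If $f(x_k)>f(x)$ for infinitely many $k$, then $S_f(x)\subset S_f^<(x_k)$ for these $k$, and $v\in N_f(x)$. If infinitely many $x_k$ are not frontal, then $v\in N^l_f(x)$ by Proposition 1. So we may assume that all $x_k$ are frontal and $f(x_k)=f(x)$.

Then $x$ is flat, $n_f(x_k)\to n_f(x)$ and $\rho_f(x_k)\to\rho_f(x)$. A diagonal argument shows that $x$ is frontal. Write $v_k=a_k+\mu_kn_f(x_k)$ with $a_k\in N_f(x_k)$ and $\mu_k\ge0$. Applying (1) at the points $x_k$ with one fixed ball shows that $\|a_k\|+\mu_k$ is bounded. Passing to a subsequence, we get $v\in N_f(x)+\mathbb R_+n_f(x)$.

(v) Let $x$ be flat. By Sard's theorem there are regular values $t_k\in\,]\inf f,f(x)[$ increasing to $f(x)$. Let $y_k$ be the projection of $x$ onto $[f\le t_k]$. Then $f(y_k)=t_k$, and $N_f(y_k)=\mathbb R_+\nabla f(y_k)$ is a ray containing $x-y_k$. The sets $[f\le t_k]$ increase to $S_f^<(x)$, so $y_k$ converges to the projection of $x$ onto $\bar S_f^<(x)$. Hence $x$ is frontal. □

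## 4 Maximality of Frontal Normal Operator

We now state the main result.

**Theorem 2** (Upper bound for admissible operators) *Let $m\ge3$ and let $T$ be admissible. If $f\in\mathcal Q$ and $S_f^<(x)$ is nonempty and bounded, then*
$$T_f(x)\subset N_f^{\rm fr}(x).$$

For a function with bounded sublevel sets this covers every point except the global minimizers. Definition 1 does not mention projections, so even the inclusion $T_f(x)\subset N_f^a(x)$ is part of the conclusion.

The proof needs four lemmas, in all of which $T$ is admissible. The first one removes the levels above $f(x)$.

**Lemma 2** (Truncation) *Let $S_f^<(x)$ be nonempty and bounded, and put $\varphi\equiv\min\{f,f(x)\}$. Then $T_f(x)\subset N_f(x)+T_\varphi(x)$.*

*Proof* Put $\lambda\equiv f(x)$ and $D\equiv S_f(x)$. We may assume $D\ne\mathbb R^m$, since otherwise $f=\varphi$. The function $\varphi$ is constant outside a compact set. So it has a continuous, strictly increasing modulus of continuity $\omega$ with $\omega(0)=0$. Define $\psi\equiv f$ outside $D$, and
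$$\psi(z)\equiv\lambda-\omega\big(\operatorname{dist}(z,\mathbb R^m\setminus D)\big)\qquad\text{for }z\in D .$$
Since $f=\lambda$ on the boundary of $D$, and the distance to the complement is concave on $D$, we have $\psi\in\mathcal Q$. As $\varphi=\lambda$ outside $D$, the choice of $\omega$ gives $\psi\le\varphi=f$ on $D$. Thus $f=\max\{\varphi,\psi\}$.

If $\psi$ is active at $x$, then $S^<_\psi(x)=\operatorname{int}D\neq\emptyset$, so $T_\psi(x)\subset N_f(x)$ by (A1). The claim now follows from (A3). □

From now on we normalize $x=0$ and $f(0)=0$. This is legitimate by (A4), and because $f\mapsto T_{f+\lambda}$ is admissible for every constant $\lambda$. For $\psi\in\mathcal Q$ with $\psi\le0$ we write
$$T(\psi)\equiv T_\psi(0)\ \text{ if }\psi(0)=0,\qquad T(\psi)\equiv\{0\}\ \text{ if }\psi(0)<0 .$$
For such functions (A3) gives $T(\max_i\psi_i)\subset\sum_iT(\psi_i)$, provided the maximum is negative somewhere.

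Let $g\le0$ be continuous, compactly supported and not identically zero. Denote by $\sigma_g$ the support function of $[g<0]$. For $\min g\le t<0$, denote by $\sigma_{g,t}$ that of $[g\le t]$. By Dini's theorem, $\sigma_{g,t}\to\sigma_g$ uniformly on $\mathbb S$ as $t\nearrow0$. For a nonempty compact set $U\subset\mathbb S$ define
$$g_U(z)\equiv\sup_{u\in U}\ \min\{g(z+a):\langle u,a\rangle\ge0\}.$$
Then $\min g\le g_U\le g$, and $g_U$ inherits any modulus of continuity of $g$. Moreover,
$$[g_U\le t]=\{z:\langle u,z\rangle\le\sigma_{g,t}(u)\ \ \forall u\in U\}\qquad(\min g\le t<0).\tag{4}$$
Hence $g_U\in\mathcal Q$. The sets (4) are stable under addition of $U^\circ$, so (A1) gives
$$T(g_U)\subset U^{\circ\circ}.\tag{5}$$
By compactness of $U$, some constraint in (4) is active at each boundary point of that set. Consequently, if $g_U(0)=0$, then
$$\mathcal E_{g_U}(0)\subset U\times\mathbb R.\tag{6}$$

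Let $\mathcal B$ be the class of $g\in\mathcal Q$ such that $g\le0$, $g(0)=0$, and $[g<0]$ is nonempty and bounded. For $g\in\mathcal B$, let $E_g\subset\mathbb S$ be the compact set of all cluster points, as $t\nearrow0$, of outer unit normals of half-spaces tangent to $[g\le t]$. By Lemma 1(i),
$$\mathcal E_g(0)=\{(u,-\sigma_g(u)):u\in E_g\}.\tag{7}$$
The next lemma lets us examine the elements of $E_g$ one at a time.

**Lemma 3** (Localization) *Let $g\in\mathcal B$ and let $K$ be a closed convex cone. Assume that for each $w\in E_g\setminus\operatorname{int}K$ with $\sigma_g(w)\le0$ there exist a compact neighbourhood $U$ of $w$ in $\mathbb S$, a number $t<0$ and a function $\psi\in\mathcal Q$ such that*
$$\psi\le g,\qquad g_U\le\max\{\psi,t\},\qquad T(\psi)\subset K.\tag{8}$$
*Then $T(g)\subset K$.*

*Proof* For the remaining $w\in E_g$, condition (8) holds with $\psi=g_U$ and $U$ small. If $w\in\operatorname{int}K$, this follows from (5). If $\sigma_g(w)>0$, then (4) gives $g_U(0)<0$.

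By compactness there are finitely many triples $(U_j,t_j,\psi_j)$, $1\le j\le J$, satisfying (8) and such that $\bigcup_jU_j$ is a neighbourhood of $E_g$ in $\mathbb S$. Choose $t_0<0$ larger than $\min g$ and all $t_j$. Take it so close to $0$ that, for every $t\in[t_0,0[$, all half-spaces tangent to $[g\le t]$ have their unit normals in $\bigcup_jU_j$. We claim that
$$g=\max\big\{\psi_1,\dots,\psi_J,\min\{g,t_0\}\big\}.\tag{9}$$
The right-hand side is at most $g$. Suppose that its value $t$ at some point $z$ is less than $g(z)$. Then $t_0\le t<0$, and $g_{U_j}(z)\le t$ for all $j$ by (8). By (4), $z$ lies in every half-space tangent to $[g\le t]$. Proposition 2 gives $g(z)\le t$, a contradiction.

The last function in (9) is inactive at $0$. Hence $T(g)\subset\sum_jT(\psi_j)\subset K$. □

Quasimonotonicity and symmetry enter through the following lemma.

**Lemma 4** (Reflection) *Let $g\in\mathcal B$, $d\in\mathbb S$ and $Rz\equiv z-2\langle d,z\rangle d$. Assume that*
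$$\sigma_g(Rw)<\sigma_g(w)$$
*for every $w\in E_g$ with $\sigma_g(w)\le0$ and $\langle w,d\rangle\ge0$. Then $\langle v,d\rangle\le0$ for all $v\in T(g)$.*

*Proof* We apply Lemma 3 to $K\equiv\{d\}^\circ$. Fix $w$ as in the statement. There exist $\delta>0$, $t_0\in\,]\min g,0[$ and a compact neighbourhood $U$ of $w$ such that
$$\sigma_{g,t}(Ru)+\delta\le\sigma_{g,t}(u)\qquad\forall u\in U,\ \forall t\in[t_0,0[ .\tag{10}$$
The map $Az\equiv Rz+\delta d$ is an affine reflection exchanging $0$ and $\delta d$. Put
$$\psi\equiv(\min\{g,g\circ A\})_{\mathbb S}.$$
Then $\psi\in\mathcal Q$ and $\psi\le g$. By (4), for $t<0$ the set $[\psi\le t]$ is the convex hull of $[g\le t]\cup A[g\le t]$. In particular, $\psi\circ A=\psi$.

The support function of $A[g\le t]$ at $u$ equals $\sigma_{g,t}(Ru)+\delta\langle u,d\rangle$. So (10) yields $[\psi\le t]\subset[g_U\le t]$ for all $t\in[t_0,0[$. This means that $g_U\le\max\{\psi,t_0\}$.

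Finally, let $v\in T_\psi(0)$. By (A4) we have $Rv\in T_\psi(\delta d)$. If $\langle v,d\rangle>0$, then $\langle v,\delta d\rangle>0>\langle Rv,\delta d\rangle$, contrary to (A2). Thus $T(\psi)\subset K$, and (8) holds. □

Roughly speaking, Lemma 4 says that when two constraints are violated, the less violated one cannot receive the larger multiplier. With a third dimension available, we can force its multiplier to vanish.

**Lemma 5** (Tilting) *Let $m\ge3$, $\varphi\in\mathcal B$ and $b\in\mathbb S$. If $\sigma_\varphi(b)<0$ and*
$$\sigma_\varphi(b)<\sigma_\varphi(w)\qquad\forall w\in E_\varphi\setminus\{b\},$$
*then $T(\varphi)\subset\mathbb R_+b$.*

*Proof* It suffices to prove $T(\varphi)\subset K$ for every closed convex cone $K$ with $b\in\operatorname{int}K$. We verify the hypothesis of Lemma 3. Fix $w\in E_\varphi\setminus\{b\}$ with $\sigma_\varphi(w)\le0$. The vectors $w$ and $b$ are distinct unit vectors of the pointed cone $N^<_\varphi(0)$, so they are linearly independent.

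*Step 1: a redundant constraint.* Choose $r>\sup\{\|z\|:\varphi(z)<0\}$ and numbers $\beta,\beta'$ with
$$\sigma_\varphi(b)<\beta<\beta'<\sigma_\varphi(w)\le0.$$
Since $m\ge3$, there is $b'\in\mathbb S\setminus\operatorname{span}\{w,b\}$ with $r\|b-b'\|\le\beta'-\beta$. Define
$$\begin{aligned}\chi(z)&\equiv\min\{0,M(\|z\|-r)\},\\ \ell(z)&\equiv\min\{0,M(\langle b,z\rangle-\beta)\},\\ \ell'(z)&\equiv\min\{0,M(\langle b',z\rangle-\beta')\},\end{aligned}$$
where $M>0$ is so large that $\chi\le\varphi$ and $\ell\le\varphi$. We have $\ell'(z)\le\ell(z)$ if $\|z\|\le r$, and $\chi(z)=0$ otherwise. Hence $\ell'\le\max\{\ell,\chi\}$. Note also that $\ell(0)=\ell'(0)=0>\chi(0)$.

Put $U_k\equiv\{u\in\mathbb S:\|u-w\|\le1/k\}$ and
$$g_k\equiv\max\{\varphi_{U_k},\chi,\ell\},\qquad g_k'\equiv\max\{\varphi_{U_k},\chi,\ell'\}.$$
Both functions belong to $\mathcal B$ and are at most $\varphi$. Moreover, $g_k=\max\{g_k',\ell\}$. From (A1), (A3) and (5) we obtain
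$$T(g_k)\subset U_k^{\circ\circ}+\mathbb R_+b,\tag{11}$$
$$T(g_k)\subset T(g'_k)+\mathbb R_+b,\qquad T(g_k')\subset U_k^{\circ\circ}+\mathbb R_+b'.\tag{12}$$

*Step 2: reflection.* Let $d\equiv(w-b')/\|w-b'\|$. The associated reflection satisfies $Rw=b'$, and $\langle w,d\rangle=-\langle b',d\rangle>0$.

Take $u\in E_{g'_k}$ with $\sigma_{g'_k}(u)\le0$ and $\langle u,d\rangle\ge0$. By (7), Lemma 1(ii) and (6), we have $u\in U_k\cup\{b'\}$. The sign condition excludes $b'$, so $u\in U_k$. The set $[g_k'<0]$ lies in the ball of radius $r$ and in $[\ell'<0]$, and it contains $[\varphi<0]$. Therefore, as soon as $2r/k<\sigma_\varphi(w)-\beta'$,
$$\sigma_{g_k'}(Ru)\le\beta'+\frac rk<\sigma_\varphi(w)-\frac rk\le\sigma_\varphi(u)\le\sigma_{g'_k}(u).$$
For these $k$, Lemma 4 gives
$$\langle v,d\rangle\le0\qquad\forall v\in T(g_k').\tag{13}$$

*Step 3: comparison of the two decompositions.* Suppose that for every $k$ there is a unit vector $v_k\in T(g_k)\setminus K$. By (12) and (13), for large $k$ we can write
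$$v_k=\tau_kw_k+\mu_kb'+\eta_kb,\qquad\langle\tau_kw_k+\mu_kb',d\rangle\le0,$$
with $\tau_k,\mu_k,\eta_k\ge0$ and $w_k\in U_k^{\circ\circ}\cap\mathbb S=U_k$. Since $w_k\to w$ and $w,b',b$ are linearly independent, the coefficients are bounded. Along a subsequence,
$$v_k\to v=\tau w+\mu b'+\eta b,\qquad0\le\tau\le\mu,\quad\eta\ge0 .$$
The same reasoning applied to (11) gives $v\in\operatorname{span}\{w,b\}$. Hence $\mu=0$, then $\tau=0$, and so $v=b\in\operatorname{int}K$. This contradicts $v_k\notin K$.

Thus $T(g_k)\subset K$ for some $k$. As $\varphi_{U_k}\le g_k\le\varphi$, condition (8) holds for $\varphi$ with $U=U_k$ and $\psi=g_k$. □

*Proof of Theorem 2* If $x$ is not a local minimizer, then $N_f^{\rm fr}(x)=N_f^<(x)$ and (A1) applies.

Otherwise $x$ is flat. Normalize $x=0$ and $f(0)=0$, and put $\varphi\equiv\min\{f,0\}\in\mathcal B$, $n\equiv n_f(0)$ and $\rho\equiv\rho_f(0)$. Since $-\rho n$ is the projection of $0$ onto $\bar S_f^<(0)$,
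$$\sigma_\varphi(u)\ge-\rho\langle u,n\rangle>-\rho=\sigma_\varphi(n)\qquad\forall u\in\mathbb S\setminus\{n\}.\tag{14}$$
Lemma 5 with $b=n$ gives $T(\varphi)\subset\mathbb R_+n$.

Suppose now that $0$ is not frontal. Since $\mathcal E_f(0)=\mathcal E_\varphi(0)$, formula (7) shows that $n\notin E_\varphi$. By (14) and the compactness of $E_\varphi$, every $b\in\mathbb S$ close to $n$ satisfies the hypotheses of Lemma 5. Two different choices of $b$ give $T(\varphi)=\{0\}$.

In both cases Lemma 2 yields $T_f(0)\subset N_f^{\rm fr}(0)$. □

The limiting normal operator has two properties which the frontal one lacks. It commutes with all invertible affine maps, and it obeys the chain rule for merely non-decreasing functions. Either property rules out any enlargement in the setting of Theorem 2.

**Corollary 1** (Characterization of $N^l$) *Let $m\ge3$ and let $T$ be admissible. Assume one of the following:*

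- (a) *the identity in (A4) holds for all invertible $L$;*
- (b) *$T_{\theta\circ f}\subset T_f$ for all $f\in\mathcal Q$ and all continuous non-decreasing $\theta$.*

*Then $T_f(x)\subset N_f^l(x)$ whenever $S_f^<(x)$ is nonempty and bounded. Equality holds at these points if, in addition, $T_f$ is outer semicontinuous and contains $N_f$.*

*Proof* Only flat points need attention, and we normalize as above. By Lemma 2 it suffices to show that $T(\varphi)=\{0\}$. Put $C\equiv\bar S_f^<(0)$. Take any $u\in\mathbb S$ with $\sigma_\varphi(u)<0$, and let $q\in C$ maximize $\langle u,\cdot\rangle$ on $C$. Let $L$ be the positive definite square root of
$$\mathrm{Id}-\frac{qq^\top}{\|q\|^2}+\frac{uu^\top}{|\langle u,q\rangle|}.$$
Then $-L^2q=u$, and consequently $Lq$ is the projection of $0$ onto $LC$.

In case (a), Theorem 2 applied to $\varphi\circ L^{-1}$ gives
$$T(\varphi)=L^\top T(\varphi\circ L^{-1})\subset\mathbb R_+u.$$
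In case (b), put $F(z)\equiv\varphi(z)+\operatorname{dist}(Lz,LC)$. Then $F\in\mathcal Q$ and $\varphi=\min\{F,0\}$. The gradient of $F$ at $0$ is a positive multiple of $u$, so again $T(\varphi)\subset N_F^<(0)=\mathbb R_+u$.

Since $u$ ranges over a nonempty open subset of $\mathbb S$, we get $T(\varphi)=\{0\}$. The last assertion follows from Proposition 1(i). □

## 5 Admissible Operators in the Plane

On the real line every flat point is frontal, and the conclusion of Theorem 2 follows from (A1). The plane is thus the only remaining case, and there the situation is different.

**Theorem 3** (No largest operator in the plane) *Let $m=2$. There are admissible operators $T^\alpha\supset N^l$, $\alpha\in[0,\pi/8]$, with $T^0=N^{\rm fr}$, and a piecewise affine $f\in\mathcal Q$ with all sets $S_f^<(x)$ bounded, such that $T_f^\alpha\cup T_f^{\alpha'}$ is not quasimonotone whenever $\alpha\ne\alpha'$.*

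The construction replaces the projection by an isosceles triangle with apex $x$ and apex angle $2\alpha$. Fix $\alpha\in\,]0,\pi/8]$ and put $e(\vartheta)\equiv(\cos\vartheta,\sin\vartheta)$. Let $C\subset\mathbb R^2$ be closed and convex with nonempty interior, and let $x\notin C$. We say that $C$ is *wide at* $x$ if the cone $(C-x)^\circ$ has aperture at most $\pi/8$.

In that case, the directions of the rays from $x$ meeting $\operatorname{int}C$ are parametrized by an open interval $\Theta$ of length at least $7\pi/8$. This interval lies in $]\vartheta_0-\pi/2,\vartheta_0+\pi/2[$, where $e(\vartheta_0)$ points from $x$ to its projection onto $C$. Hence $[\vartheta_0-2\alpha,\vartheta_0+2\alpha]\subset\Theta$.

The function
$$r(\vartheta)\equiv\min\{s>0:x+se(\vartheta)\in C\}$$
is continuous on $\Theta$ and attains its minimum at $\vartheta_0$. Convexity of $C$ and strict convexity of discs give $r(\vartheta)<\max\{r(\vartheta_1),r(\vartheta_2)\}$ for $\vartheta_1<\vartheta<\vartheta_2$. So $r$ is strictly decreasing before $\vartheta_0$ and strictly increasing after it. It follows that there is a unique $\vartheta^*\in\,]\vartheta_0-\alpha,\vartheta_0+\alpha[$ such that
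$$\operatorname{sign}\big(r(\vartheta+\alpha)-r(\vartheta-\alpha)\big)=\operatorname{sign}(\vartheta-\vartheta^*)\qquad\text{whenever }\vartheta\pm\alpha\in\Theta.\tag{15}$$
We put
$$\nu_C(x)\equiv-e(\vartheta^*),\qquad a^\pm\equiv x+r(\vartheta^*\pm\alpha)\,e(\vartheta^*\pm\alpha).$$
The chord $[a^-,a^+]$ is orthogonal to $\nu_C(x)$.

**Lemma 6** *Let $C$ be wide at $x$.*

- (i) *The cone $(C-x)^\circ$ contains $\nu_C(x)$ and all outer normals of $C$ at $a^\pm$.*
- (ii) *If $C$ is also wide at $x'$, then the inequalities $\langle\nu_C(x),x'-x\rangle>0>\langle\nu_C(x'),x'-x\rangle$ cannot both hold.*
- (iii) *If $C$ is a finite intersection of closed convex sets $C_i$, then there are indices $i,j$ such that $C_i$ and $C_j$ are wide at $x$ and $\nu_C(x)\in\mathbb R_+\nu_{C_i}(x)+\mathbb R_+\nu_{C_j}(x)$.*

*Proof* (i) Let $u^\pm$ be nonzero outer normals at $a^\pm$. The ray from $x$ through $a^\pm$ continues into $\operatorname{int}C$, so $\langle u^\pm,a^\pm-x\rangle<0$. Hence $u^\pm\in(C-x)^\circ$. Since
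$$\langle u^-,a^+-a^-\rangle\le0\le\langle u^+,a^+-a^-\rangle,$$
some convex combination of $u^-$ and $u^+$ is orthogonal to the chord. It is nonzero because $(C-x)^\circ$ is pointed. It is a positive multiple of $\nu_C(x)$ because $\langle\nu_C(x),a^+-x\rangle<0$.

(ii) Suppose that both inequalities hold, and write $\nu,\nu'$ for the two vectors. These inequalities and (i) show that both $\nu$ and $\nu'$ lie in $(C-x)^\circ\cap(C-x')^\circ$. Some nonzero convex combination of them is orthogonal to $x'-x$. So we can choose orthonormal coordinates in which $x=0$, $x'=(\delta,0)$ with $\delta>0$, and $e_2$ belongs to both cones. Every nonzero vector of either cone then makes an angle of at most $\pi/8$ with $e_2$. Also $\nu_1>0>\nu_1'$.

Put $\kappa\equiv\tan\alpha<1$. Label the endpoints of each chord so that the sign $+$ refers to the right endpoint. Then
$$a^\pm=x-q\pm\kappa(q_2,-q_1),\qquad a'^{\pm}=x'-q'\pm\kappa(q_2',-q_1'),$$
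where $q$ and $q'$ are positive multiples of $\nu$ and $\nu'$. Let $\xi^\pm\equiv a'^\pm-a^\pm$. By (i), the outer normals at $a^\pm$ and $a'^\pm$ are within $\pi/8$ of $e_2$, which gives $|\xi_2^\pm|\le|\xi_1^\pm|$. On the other hand,
$$\xi_1^\pm\pm\kappa\xi_2^\pm=\delta+(1+\kappa^2)(q_1-q_1')>0 .$$
Hence $\xi^\pm_1>0$. That is, each endpoint of the second chord lies to the right of the corresponding endpoint of the first.

All four points lie on the upper boundary of $C$, which is the graph of a concave function. So the slope of the second chord is at most that of the first. But these slopes are $-\nu_1'/\nu_2'>0$ and $-\nu_1/\nu_2<0$ respectively, a contradiction.

(iii) The point $a^+$ lies on the boundary of some $C_i$. The ray from $x$ through $a^+$ continues into $\operatorname{int}C_i$, so $[x,a^+[$ does not meet $C_i$. In particular $x\notin C_i$, and $C_i\supset C$ is wide at $x$. Denote by $r_i$, $\vartheta_i^*$ and $\Theta_i\supset\Theta$ the objects associated with $C_i$. Then
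$$r_i(\vartheta^*+\alpha)=r(\vartheta^*+\alpha)=r(\vartheta^*-\alpha)\ge r_i(\vartheta^*-\alpha).$$
By (15), $\vartheta_i^*\le\vartheta^*$. Starting from $a^-$, we find in the same way an index $j$ with $\vartheta^*\le\vartheta^*_j$. By (i), the three vectors $\nu_C(x)$, $\nu_{C_i}(x)$ and $\nu_{C_j}(x)$ lie in the acute cone $(C-x)^\circ$, and the claim follows. □

*Proof of Theorem 3* For $\alpha>0$ define
$$T_f^\alpha(x)\equiv N_f^l(x)+\mathbb R_+\nu_C(x)$$
if $x$ is flat and $C\equiv\bar S_f^<(x)$ is wide at $x$. At all other points put $T_f^\alpha(x)\equiv N_f^l(x)$.

Property (A4) is clear, and (A1) follows from Lemma 6(i). For (A3), let $g=\max_if_i$ and $x\notin\operatorname{argmin}g$. The open convex sets $[f_i<g(x)]$ have a common point, so $\bar S_g^<(x)$ is the intersection of their closures $C_i$. If $x\notin C_i$, then $i\in I(x)$ and $x$ is flat for $f_i$. Thus (A3) follows from Lemma 6(iii) and Proposition 1.

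For (A2), suppose that $v\in T_f^\alpha(x)$ and $v'\in T^\alpha_f(x')$ satisfy $\langle v,x'-x\rangle>0>\langle v',x'-x\rangle$. By (A1), $f(x)=f(x')$ and neither point lies in $C\equiv\bar S_f^<(x)$. So $N_f^l=N_f$ at both points. Vectors of $N_f(x)$ have nonpositive product with $x'-x$, and vectors of $N_f(x')$ have nonnegative product with it. Hence $\nu_C(x)$ and $\nu_C(x')$ must be defined and satisfy the same strict inequalities as $v$ and $v'$. This contradicts Lemma 6(ii).

It remains to exhibit the function. Let
$$f(z)\equiv\min\big\{0,\max\{z_2,\ z_1+100z_2,\ -z_1-200z_2-100\}\big\}.$$
The closure $C$ of $[f<0]$ is the triangle with vertices $(-100,0)$, $(0,0)$ and $(100,-1)$. It is wide at every point of $[-1,0]\times[\frac12,1]$. Given $0\le\alpha<\alpha'\le\pi/8$, choose $s,s'$ with $\tan\alpha<s<s'<\tan\alpha'$, and put
$$x\equiv(-s',1),\qquad y\equiv(-s,1-\delta),\qquad0<\delta<\tfrac12.$$
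At $x$ we have $\vartheta_0=-\pi/2$ and $r(\vartheta_0+\alpha')>1/\cos\alpha'=r(\vartheta_0-\alpha')$. By (15), $T^{\alpha'}_f(x)$ contains a vector $\nu$ with $\nu_1>0$.

At $y$ we have $e_2\in T_f^\alpha(y)$. For $\alpha>0$ this holds because both rays at angle $\alpha$ from the downward direction hit the horizontal side of $C$. For $\alpha=0$ it holds because $y$ is frontal. For small $\delta$ we obtain $\langle\nu,y-x\rangle>0>\langle e_2,y-x\rangle$. □

*Remark 1* Adding outer semicontinuity to Definition 1 would not affect Theorem 3, because closing the graphs of an admissible operator preserves admissibility. This is immediate for (A1), (A2) and (A4). For (A3), note that $I(x_k)\subset I(x)$ for $x_k$ near $x$, and that the summands stay bounded by (1).

*Remark 2* Boundedness cannot be dropped from Theorem 2. For $m\ge3$, apply the planar construction at flat points $x$ for which $\bar S_f^<(x)$ is invariant under translations by a subspace of dimension $m-2$, working in the orthogonal plane. At all other points use $N^l$. The subspace is unique unless the set is a half-space or a slab, and in that case every choice gives $\nu_C(x)=n_f(x)$. Closed convex supersets inherit the invariance, so the proof above shows that the resulting operator is admissible. For the last function $f$, regarded as a function on $\mathbb R^m$, this operator is not even contained in $N_f^a$.

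## References

1. Aussel, D., Eberhard, A.: Maximal quasimonotonicity and dense single-directional properties of quasimonotone operators. Math. Program. **139**, 27–54 (2013)
2. Aussel, D., Hadjisavvas, N.: Adjusted sublevel sets, normal operator, and quasiconvex programming. SIAM J. Optim. **16**, 358–367 (2005)
3. Aussel, D., Pištěk, M.: Limiting normal operator in quasiconvex analysis. Set-Valued Var. Anal. **23**, 669–685 (2015)
4. Bianchi, M., Hadjisavvas, N., Pini, R.: Continuity and maximal quasimonotonicity of normal cone operators. Stud. Univ. Babeş-Bolyai Math. **67**, 31–45 (2022)
5. Borde, J., Crouzeix, J.-P.: Continuity properties of the normal cone to the level sets of a quasiconvex function. J. Optim. Theory Appl. **66**, 415–429 (1990)
6. Bueno, O., Cotrina, J.: On maximality of quasimonotone operators. Set-Valued Var. Anal. **27**, 87–101 (2019)
7. Caro, S., Correa, R., Hantoute, A.: Normal cones to sublevel sets of convex and quasi-convex supremum functions. arXiv:2602.10342 (2026)
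8. Daniilidis, A., Hadjisavvas, N., Martínez-Legaz, J.E.: An appropriate subdifferential for quasiconvex functions. SIAM J. Optim. **12**, 407–420 (2001)
9. De Pascale, L., Pegon, P.: The quasi-convex Rockafellar theorem. arXiv:2610.20542 (2026)
10. Kalai, E., Megiddo, N.: Path independent choices. Econometrica **48**, 781–784 (1980)
11. Nash, J.F.: The bargaining problem. Econometrica **18**, 155–162 (1950)
12. Penot, J.-P., Zălinescu, C.: Elements of quasiconvex subdifferential calculus. J. Convex Anal. **7**, 243–269 (2000)
13. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
14. Rubinstein, A., Zhou, L.: Choice problems with a 'reference' point. Math. Social Sci. **37**, 205–209 (1999)
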